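# The Cost of Forgetting in Large Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed reinforcement learning averages payoffs with a forgetting rate $\delta$ and chooses by a logit rule with sensitivity $\lambda$. We ask how large $\lambda$ must be for two such learners to acquire a large language. We treat the Lewis game with $N$ equiprobable states, $N$ terms and $N$ acts, with $\delta\in(0,1)$ fixed and initial propensities equal to the payoff for failure. As $N$ grows, there is a threshold at $\lambda=N^\theta$, where $\theta=\log_2\frac1{1-\delta}$. With any smaller exponent, the success rate stays near zero for $\exp(N^c)$ plays with high probability, for some $c>0$. With any larger exponent, the agents find a signaling system in order $N^3$ plays, and the limiting distribution of the rescaled learning time depends on neither $\delta$ nor $\lambda$.

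A new word must survive among speakers who are still guessing. While the rest of the language is unsettled, the word will often be used by accident, and a listener who understands it will be disappointed. A listener who attends mostly to recent experience may then give it up.

Barrett and Zollman (2007) found that forgetting helps agents to learn small languages. In their three-state simulations of smoothed reinforcement learning, the most forgetful agents did best once the response rule was sensitive enough. Here we ask how large a language such agents can learn. With equiprobable states and a neutral start, their capacity is roughly $\lambda^{1/\theta}$ words, and this falls as forgetting rises.

Section 1 describes the game and earlier work. Section 2 gives the learning rule and the theorem. Sections 3 and 4 prove its two halves.

## 1 Signaling Games

In the game of Lewis (1969), a sender observes a state and sends a term. A receiver sees only the term and chooses an act. We take $N$ states, $N$ terms and $N$ acts, with the state drawn uniformly and independently on each play. The play is a *success* if the act matches the state. A *signaling system* is a bijection from states to terms that the sender follows and the receiver inverts.

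Most proofs about learning in this game concern a fixed game over an unlimited time. Herrnstein reinforcement reaches a signaling system almost surely with two equiprobable states (Argiento et al., 2009), but it can settle on partial pooling in larger games (Hu et al., 2011).

Smoothed reinforcement is also known as stateless Boltzmann Q-learning. Kianercy and Galstyan (2012) analyze a deterministic version for two-action games. Calvano et al. (2026) treat a Q-learning sender with decreasing step sizes who faces a best-responding receiver.

The closest work on large games is that of Catteeuw and Manderick (2014). They introduce win-stay/lose-inaction, under which a successful choice is never abandoned. They prove that it reaches optimal communication, find a learning time of order $N^3$, and show that Q-learning can imitate it. The final stage of our Section 4 is their process, and the $N^3$ scale is theirs. Cochran and Barrett (2021) study learners who tolerate a run of failures before switching, and consider how this inertia affects the speed of learning. Runs of failures drive our argument too.

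Our contribution is to locate the exponent at which smoothed reinforcement passes from superpolynomial to polynomial learning time. We know of no earlier result that does so.

## 2 Smoothed Reinforcement Learning

### 2.1 The Model

We use the act-based implementation of Barrett and Zollman (2007, Section 4). Call the states and the terms *nodes*. Each node has $N$ *options*: those of a state are the terms, and those of a term are the acts. A play *uses* one state and one term, and *draws* an option at each.

**1. The Updating Rule.** The propensity $q$ of each drawn option becomes $(1-\delta)q+\delta\pi$, where the payoff $\pi$ is 2 for success and 1 for failure. Other propensities do not change.

**2. The Response Rule.** An option is drawn with probability proportional to $e^{\lambda q}$.

**3. The Initial Propensities.** Every propensity starts at 1.

Barrett and Zollman do not state the failure payoff in that section, though it is 0 in their Herrnstein and ARP models. We take it to equal the initial propensity, and call this a *neutral start*. With this choice the limit $\delta=1$, $\lambda\to\infty$ is exactly their win-stay/lose-randomize rule. It also caps choice probabilities at $e^5/(e^5+2)\approx0.987$ when $N=3$ and $\lambda=5$, which agrees with their finding that no such run passes 0.99. A lower failure payoff would make the agents optimistic about untried options. Our theorem does not cover that case.

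Put $\gamma=1-\delta$, and call $\lambda(q-1)$ the *weight* of an option. Weights start at 0 and stay in $[0,\lambda]$. A drawn weight $w$ becomes $\gamma w+\delta\lambda$ after a success and $\gamma w$ after a failure.

Write $x_{ij}$ for the weight of term $j$ at state $i$, and $y_{ji}$ for the weight of act $i$ at term $j$. Write $\sigma_{ij}$ and $\rho_{ji}$ for the corresponding choice probabilities. For a node $v$, let $Z_v$ be the sum of $e^w$ over its options. We will often use two facts:

- $Z_v\ge N$, so an option of weight $w$ has choice probability at most $e^w/N$.
- $Z_v$ increases only at a success that uses $v$.

Quantities "at play $t$" are evaluated just before that play, and probabilities for a play are conditional on the earlier plays. The *success rate* at play $t$ is
$$H(t)=\frac1N\sum_{i,j}\sigma_{ij}\rho_{ji}.$$
Following Barrett and Zollman's criterion, let $T$ be the number of plays until all $2N$ choices of some signaling system first have probability above 0.99.

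### 2.2 The Threshold

**Theorem.** *Consider the model above, with equiprobable states and a neutral start. Fix $\delta,\varepsilon\in(0,1)$, put $\theta=\log_2\frac1{1-\delta}$, and let $\lambda>0$ depend on $N$.*

*(a) Suppose $\lambda\le N^{(1-\varepsilon)\theta}$, and put $c=\varepsilon/200$. For large $N$, with probability at least $1-\exp(-N^c)$,*
$$H(t)\le N^{-c}\quad\text{for all }t\le\exp(N^c).$$

*(b) Suppose $\lambda\ge N^{(1+\varepsilon)\theta}$. As $N\to\infty$,*
$$\frac T{N^3}\longrightarrow\sum_{m=1}^\infty\frac{E_m}{m^2}$$
*in distribution, where the $E_m$ are independent exponential variables of mean one. With probability tending to one, the $\lfloor e^{\delta\lambda/2}\rfloor$ plays after $T$ are all successes.*

The limit in (b) has mean $\pi^2/6$. If $\lambda=N^\alpha$ with $\alpha>0$ fixed, the theorem gives a critical forgetting rate of $1-2^{-\alpha}$. Part (b) applies below this rate and part (a) above it. Table 1 shows how quickly the required sensitivity grows.

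| Forgetting rate $\delta$ | 0.01 | 0.1 | 0.5 | 0.99 |
|---|---|---|---|---|
| Exponent $\theta$ | 0.014 | 0.152 | 1 | 6.644 |

Table 1: The threshold exponent for several forgetting rates

The informal reason for the threshold is as follows. While most states are guessing, a chance success creates a new word about once in $N$ plays. The word's own state then sends its term once in $N$ plays, and the guessing states together send it equally often. So each use of the term is close to a fair coin toss between success and failure.

A run of about $k=\log\lambda/\log(1/\gamma)$ failures erases the receiver's preference. A word therefore lasts about $2^kN$ plays, and about $2^k=\lambda^{1/\theta}$ words exist at once. If this is much less than $N$, the guessing continues. If it is much more, words accumulate and the interference dies away.

The proofs must also control half-forgotten words, which can revive or interfere with their successors. Throughout, $N$ is large, and constants may depend on $\delta$ and $\varepsilon$. Each of the next two sections sets its own auxiliary notation.

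## 3 Below the Threshold

Suppose $\lambda\le N^{(1-\varepsilon)\theta}$. Put $\kappa=\varepsilon/100$ and $n=\lfloor\exp(N^{\kappa/2})\rfloor$. Fix $\eta\in(0,1/8)$ so small that
$$p=\frac{1-4\eta}{2-4\eta}\quad\text{satisfies}\quad(1-\varepsilon)\log_2(1/p)<1-50\kappa.$$
Let $k$ be the least integer with $\gamma^kN^{(1-\varepsilon)\theta}\le\eta$. Since $\gamma=2^{-\theta}$, we have $k=(1-\varepsilon)\log_2N+O(1)$. Hence
$$p^k/2\ge N^{-1+50\kappa}.\tag{1}$$

**Definition 1** *An option is* warm *if its weight exceeds $\eta$, and* cold *otherwise. A node $v$ is* busy *if $Z_v>e^{2\eta}N$. Let $\zeta$ be the first play at which more than $\eta N$ states are busy. Play $t$ is* early *if $t<\zeta$ and $t\le n$.*

Any option is cold after $k$ consecutive failures. At an early play, for all $i$ and $j$,
$$\sum_{i'\ne i}\sigma_{i'j}\ge\frac{(1-\eta)N-1}{e^{2\eta}N}\ge1-4\eta.$$
In particular, every node is used with probability at least $1/(2N)$. Since cold options contribute at most $e^\eta N$ to $Z_v$, the following hold at early plays.

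- **(F1)** A warm option is drawn at a given busy node with probability at least $(1-e^{-\eta})/(2N)$.
- **(F2)** A given option of weight $w$, at a node that is not busy, is drawn with probability at least $e^w/(4N^2)$.
- **(F3)** Given that act $i$ is drawn at term $j$, the play fails with probability at least $p$.

**Definition 2** *A state-term pair $(i,j)$ is* alive *if at least one of its two options is warm. A* life *is a maximal interval of plays at which the pair is alive. Its* birth *is the success just before that interval. The pair is* strong *if $e^{y_{ji}}>N^{1-25\kappa}$, and* weak *otherwise. A* weak success *is a success on a weak pair.*

Strong pairs are alive, and weak pairs have $\rho_{ji}\le N^{-25\kappa}$. A weak pair can become strong only by a weak success. Thus the weak successes cut a life into pieces. Each piece is a run of strong plays followed by a run of weak plays with no success on the pair, and either run may be empty. We call the second run a *lull*.

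**Lemma 1** *Except with probability $2ne^{-N^\kappa}$, the early plays of each life contain at most $N^{1-49\kappa}$ successes on its pair, of which at most $N^{2\kappa}$ are weak.*

Proof. A success during a life of $(i,j)$ must occur at one of two kinds of trial. Either act $i$ is drawn at $j$ while that option is warm, or term $j$ is drawn at $i$ while the sender's option is warm and the receiver's is cold.

Until the next success there can be at most $k$ trials of each kind. An early trial of the first kind fails with conditional probability at least $p$, by (F3). One of the second kind fails with conditional probability at least $1-e^\eta/N$. So after the birth, and after each success, the probability that the life has no further early success is at least
$$p^k(1-e^\eta/N)^k\ge N^{-1+50\kappa},$$
by (1). The first bound therefore fails for a given life with probability at most $e^{-N^\kappa}$.

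When the pair is weak, $y_{ji}\le\log N$, so only $O(\log\log N)$ trials of the first kind can precede the next success. The probability of no further early success is then at least $p^{O(\log\log N)}/2\ge N^{-\kappa}$. Apply this at the first weak play after the birth and after each weak success. The second bound also fails with probability at most $e^{-N^\kappa}$. There are at most $n$ births. □

We next compare counts with their conditional expectations for the following $O(N^2)$ kinds of event:

- a birth involving a given node;
- a draw of a warm option at a given node;
- a draw of a given option;
- a draw of a given receiver's option while its pair is strong;
- a weak success on any pair;
- a draw of any warm sender's option whose pair is weak.

**Lemma 2** *Except with probability $O(N^2n^2e^{-N^\kappa})$, the following holds for each of these kinds and each interval within $[1,n]$. If $X$ counts the occurrences in the interval and $Y$ is the sum of their conditional probabilities, then*
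$$X\le2Y+2N^\kappa\quad\text{and}\quad Y\le2X+2N^\kappa.$$

Proof. For $a\in[0,1]$ we have $1+(e-1)a\le e^{2a}$ and $1-(1-e^{-1})a\le e^{-a/2}$. Conditioning one play at a time shows that $e^{X-2Y}$ and $e^{Y/2-X}$ have expectation at most one. Apply Markov's inequality and a union bound. □

From here on we assume the conclusions of Lemmas 1 and 2. The rest of the argument is deterministic. Put
$$L=\lfloor N^{2+5\kappa}\rfloor,\qquad B=N^{2-41\kappa},\qquad S=N^{2-22\kappa}.$$

**Lemma 3** *Each life has fewer than $L$ early plays, of which at most $S$ are strong. In any interval of at most $L$ early plays, each node is involved in at most $N^{6\kappa}$ lives and is busy at no more than $B$ plays.*

Proof. Let $u$ be an early play such that no life contains more than $L$ of the plays $1,\dots,u$. Let $I$ be an interval of at most $L$ plays ending at $u$. We establish four bounds within $I$.

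*Lives.* Every life meeting $I$ was born in the $2L$ plays ending at $u$. A pair that is not alive succeeds with probability at most $e^{2\eta}/N^3$, so a birth involves a given node with probability at most $2/N^2$. By Lemma 2, at most $N^{6\kappa}$ lives at that node meet $I$.

*Busy plays.* By Lemma 1, each of the two options of a life is drawn while warm at most
$$(k+1)(N^{1-49\kappa}+1)\le N^{1-48\kappa}\tag{2}$$
times. Each node therefore has at most $N^{1-42\kappa}$ warm draws in $I$. By (F1) and Lemma 2, it is busy at no more than $B$ plays of $I$.

*Strong plays.* If $(i,j)$ is strong and $j$ is not busy, (F2) shows that act $i$ is drawn at $j$ with probability at least $N^{-1-25\kappa}/4$. Apply Lemma 2 to the part of a life lying in $I$. By (2), the number of its strong plays is at most
$$B+4N^{1+25\kappa}(2N^{1-48\kappa}+2N^\kappa)\le S.$$

*Lulls.* The pair's weights cannot rise during a lull, so one of its options is warm throughout the part of the lull in $I$. That option is drawn there at most $k$ times. By (F2) and Lemma 2, this part has length at most
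$$B+4N^2(2k+2N^\kappa)\le N^{2+2\kappa}.$$

Now suppose that some life has $L$ early plays. Let $u$ be the first time this happens, and let $I$ consist of those plays. Dividing $I$ into strong plays, weak successes and lulls gives
$$L\le S+N^{2\kappa}+(N^{2\kappa}+1)N^{2+2\kappa},$$
which is false. So every early $u$ satisfies our initial assumption, and the bounds above prove the lemma. □

Each node is thus rarely busy. We must still rule out many nodes being busy at once.

**Lemma 4** *An interval of at most $W=N^{2-21\kappa}$ early plays contains at most $N^{1-15\kappa}$ weak successes.*

Proof. The probability of a success in which the sender's option is cold is at most
$$\frac1N\sum_{i,j}\frac{e^\eta}N\rho_{ji}\le\frac2N.$$
Let $a_t$ be the probability that play $t$ draws a warm sender's option whose pair is weak. The probability of a weak success is then at most $2/N+N^{-25\kappa}a_t$.

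By Lemma 3, at most $N^{1+6\kappa}$ lives meet the interval. Each contributes at most $k$ such draws per lull and one per weak success. By Lemma 1, there are at most $N^{1+9\kappa}$ such draws in all. Lemma 2 gives $\sum a_t=O(N^{1+9\kappa})$, so the probabilities of a weak success sum to $O(N^{1-16\kappa})$. A second application of Lemma 2 finishes the proof. □

Part (a) now follows. Consider a play $t\le\min(\zeta,n)$. A pair that is strong at $t$ has been strong since its last weak success. By Lemma 3, that success was at most $S+1$ plays ago.

Likewise, a state that is busy at $t$ has been busy since its last success, which was therefore at most $B+1$ plays ago. That success was either weak or came at most $S$ plays after a weak success on the same pair.

Since $B+S+1\le W$, Lemma 4 bounds both the number of strong pairs and the number of busy states by $N^{1-15\kappa}$. This is less than $\eta N$, so $\zeta>n$. Separating weak from strong pairs gives
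$$H(t)\le N^{-25\kappa}+N^{-15\kappa}\le N^{-\kappa/2}\qquad(t\le n).$$
The exceptional probabilities in Lemmas 1 and 2 total less than $\exp(-N^{\kappa/2})$. This proves (a).

## 4 Above the Threshold

Suppose $\lambda\ge N^{(1+\varepsilon)\theta}$. "With high probability" will mean with probability tending to one. We first show that few words are lost, and then that the losses do not affect the limiting learning time.

### 4.1 The Survival of Words

**Definition 3** *A success on $(i,j)$ forms a* link *between $i$ and $j$, if there is not one already. The link* breaks *when a term other than $j$ is drawn at $i$, or an act other than $i$ is drawn at $j$. A node is* free *if it is in no link, and* fresh *if it has never been in one. Its* favorite *is its most recently successful option, if any.*

The links form a matching. Let $m$ denote the number of free states, which equals the number of free terms.

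An *intrusion* on a link $(i,j)$ is a play in which another state sends $j$ and the receiver chooses $i$. Each success on the link starts a *gap*, which lasts until state $i$ next occurs or the link breaks.

We will use the following elementary bound. Suppose that intrusions of some kind have probability at most $f/N$ at each play. State $i$ has probability $1/N$, so from any starting point,
$$\Pr(h\text{ more such intrusions occur in the gap})\le\Big(\frac f{1+f}\Big)^h.\tag{3}$$

Choose an integer $D$ with $\frac\varepsilon7\sum_{d=1}^D\frac1d\ge2$. Put $a=\varepsilon/(7D)$ and $D'=\lceil2/a\rceil\ge D$. Also put
$$\tau=\log^2N,\qquad K=(D'+1)\tau,\qquad t_0=\lceil N^2\log\log N\rceil,\qquad n=N^4.$$
Let $k$ be the least integer with $\gamma^k\delta\lambda\le K$. Then
$$k\ge(1+\varepsilon)\log_2N-O(\log\log N),\qquad\gamma^{2k}\lambda\le1.$$
In this section an option is *warm* if its weight exceeds 1, and *cold* otherwise. Thus $2k$ consecutive failures make any option cold. An intrusion is warm or cold according to the sender's option.

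**Definition 4** *A* slip *is a draw of an option whose weight is more than $\tau$ below the largest weight at its node. A play $t\le n$ is* orderly *if it contains no slip, all earlier plays are orderly, and just before it:*

1. *each term has been in fewer than $D$ breaks, and each state in fewer than $D'$;*
2. *there have been at most $N/100$ breaks;*
3. *if $t>t_0$, there are at most $N/100$ fresh states or at most $N/100$ fresh terms.*

At an orderly play after $t_0$, conditions 2 and 3 give $m\le N/50$.

**Lemma 5** *At an orderly play, every option other than a favorite has weight at most $D'\tau$. An option of weight above $K$ is a favorite, and is drawn if its node is used. The play can break a link only after at least $k$ intrusions in the current gap.*

Proof. We show by induction that after a node has entered $d$ links, its non-favorites have weight at most $d\tau$. A non-favorite cannot gain weight without becoming the favorite, and the favorite changes only when a link forms. If it changes at the $d$th link, the option drawn had weight at most $(d-1)\tau$. There was no slip, so the old favorite had weight at most $d\tau$. Since $d\le D'$, the first claim follows. The second follows from the absence of slips.

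A link $(i,j)$ always has $x_{ij}\ge\delta\lambda>K$. After $h$ intrusions in the current gap, it has $y_{ji}\ge\gamma^h\delta\lambda$, which exceeds $K$ if $h<k$. This gives the third claim. □

**Lemma 6** *Suppose an orderly play forms the $d$th link of a term, where $d\le D$. Given the history so far, the probability that an orderly play breaks this link is at most $N^{-\varepsilon/(7d)}$.*

Proof. Call the link $(i,j)$, and count only orderly intrusions. Put $\ell=\lceil(1+\varepsilon/2)\log_2N\rceil$, so that $k-\ell\ge\varepsilon k/5$. By Lemma 5, a break requires a gap with at least $\ell$ cold intrusions or more than $k-\ell$ warm ones.

A linked state cannot intrude without a slip. A free state with weight zero on $j$ sends it with probability at most $1/N$. At most $D$ states have positive weight on $j$, and those for which it is cold send it with probability at most $e/N$. So (3) applies to cold intrusions with $f=1+3D/N$, and after $t_0$ with $f=1/40$. A gap thus contains $\ell$ cold intrusions with probability at most
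$$2N^{-1-\varepsilon/2}\ \text{ in general},\qquad N^{-5}\ \text{ if it starts after }t_0.\tag{4}$$
The expected number of this link's gaps that start by $t_0$ is at most $1+t_0/N$. The probability that any of its gaps has $\ell$ cold intrusions is therefore at most
$$2(1+t_0/N)N^{-1-\varepsilon/2}+nN^{-5}\le N^{-\varepsilon/3}.$$

Warm intrusions come only from former partners of $j$. There are at most $d-1$ of these, and each makes at most $2k$ warm intrusions on this link. Hence at most $2kD$ gaps contain one. Apply (3), with $f=d-1$, after the first warm intrusion of each such gap. The probability that some gap has more than $k-\ell$ is at most
$$2kD\,e^{-\varepsilon k/(5d)}\le e^{-\varepsilon k/(6d)}\le N^{-\varepsilon/(6d)}.$$
Adding the two bounds proves the lemma. □

**Lemma 7** *With high probability, the first $n$ plays are orderly and contain at most $N^{1-a/2}$ breaks, none of them after play $2t_0$.*

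Proof. The probability of a slip in $n$ plays is at most $2nNe^{-\tau}$, which tends to zero.

Apply Lemma 6 to the successive links of a term. By the choice of $D$, the term suffers $D$ orderly breaks with probability at most $N^{-2}$. No orderly play can break a link with $d>D$, so every link has conditional probability at most $N^{-a}$ of an orderly break. A state therefore suffers $D'$ of them with probability at most $N^{-2}$. A union bound over nodes takes care of condition 1.

Let $\beta$ be the expected number of orderly breaks. The number of links formed exceeds the number broken by at most $N$, so $\beta\le N^{-a}(N+\beta)$. Thus $\beta\le2N^{1-a}$. Markov's inequality gives the stated bound on breaks, and with it condition 2.

While fresh states and fresh terms both number more than $N/100$, each play links two of them with probability at least $10^{-4}/N$. This stage has expected length $O(N^2)=o(t_0)$, which gives condition 3. So all $n$ plays are orderly with high probability.

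It remains to date the last break. Suppose first that $\lambda\ge N^{10\theta}$, so that $k\ge9\log_2N$. Before the first break all intruders are fresh, and (3) applies with $f=1$. There are at most $n$ gaps, so an orderly break has probability at most $n2^{-k}\to0$.

Otherwise $k=O(\log N)$. By (4), with high probability no gap starting after $t_0$ has $\ell$ cold intrusions. A union bound also shows that, with high probability,
$$\text{every state occurs in every }\lceil N\tau\rceil\text{ consecutive plays up to }n.\tag{5}$$
Consider a break at term $j$ later than $t_0+2N\tau$. Its gap started after $t_0$, so it contains more than $\varepsilon k/5$ warm intrusions, made by at most $D$ states. Each state can make only $O(\log\log N)$ of these with a weight in $(1,K]$. Hence some state $i'$ intruded with $x_{i'j}>K$.

By Lemma 5, $j$ was then the favorite of $i'$. So $i'$ had not succeeded since its last link with $j$ broke, and its weight on $j$ had exceeded $K$ all that time. It had therefore sent $j$ and failed at each occurrence, which can happen at most $2k$ times. By (5), that earlier break at $j$ preceded the present one by $O(kN\tau)$ plays.

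A term has at most $D$ breaks. Tracing them backward shows that all occur by $t_0+O(kN\tau)<2t_0$. □

### 4.2 The Last Words

**Lemma 8** *There is a stopping time $t_*$ such that, with high probability, $t_*\le N^{3-a/6}$, and after play $t_*$ every free node is fresh and $m\ge N^{a/5}$.*

Proof. We show that fresh states outlast the free nodes left by broken links. Put $\mu_s=N$ for $s\le3t_0$, and let $\mu_s$ be the value of $m$ at play $s$ for $s>3t_0$. Define
$$\Lambda(t)=\sum_{s\le t}\mu_s/N^3.$$
Let $t_*$ be the first $t$ with $\Lambda(t)\ge(1-a/4)\log N$. Since $\Lambda(3t_0)=3\log\log N+o(1)$, we have $t_*>3t_0$.

*Fresh states remain.* Let $F(t)$ count the fresh states after play $t$. A fresh state succeeds with a given term with probability at most $N^{-3}$, and a success with a linked term causes a break. So, apart from breaks after $3t_0$, play $s$ lowers $F$ with probability at most $F\mu_s/N^3$. This raises the expectation of $1/(F+1)$ by a factor of at most $1+\mu_s/N^3$.

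It follows that $e^{-\Lambda(t)}/(F(t)+1)$, set to zero from the first break after $3t_0$, is a nonnegative supermartingale. By the maximal inequality and Lemma 7, with high probability
$$F(t)+1\ge\frac{Ne^{-\Lambda(t)}}{\log N}\qquad(t\le n).\tag{6}$$
Thus $m\ge F\ge N^{a/5}$ through $\min(t_*,n)$. Each such play adds at least $N^{a/5-3}$ to $\Lambda$, so $t_*\le N^{3-a/6}$.

*Free nodes lose their bias.* Call a free node $v$ *settled* if $Z_v\le(1+1/\log N)N$. Fresh nodes are settled, and a settled node stays so while it is free. We claim that with high probability all free nodes are settled after play $3t_0$. If $\lambda\ge N^{10\theta}$, this holds because there are no breaks. So assume $k=O(\log N)$.

During orderly play a node has at most $D'$ positive weights, so its cold options contribute at most $N+3D'$ to $Z_v$. Each use of an unsettled free node thus draws a warm option with probability at least $1/(2\log N)$. It can make at most $2kD'=O(\log N)$ warm draws while remaining free. By a binomial tail bound and a union bound, with high probability every node free after play $2t_0$ is linked or settled within $\lceil\log^4N\rceil$ further uses.

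By (5), the states receive these uses within $O(N\log^6N)$ plays. From then until $3t_0$ all free states are settled, and (6) gives $m\ge N/\log^5N$. Each term is then used with probability at least $1/(2N\log^5N)$ per play. With high probability every term receives the required uses by $3t_0$, which proves the claim.

*Only fresh nodes stay free.* After $3t_0$, and until a break, play $s$ links any given free node with probability at least $(1+1/\log N)^{-2}\mu_s/N^3$. The probability that this node is still free at a finite $t_*$, with no intervening break, is at most
$$\exp\left(-\frac{(1-a/4)\log N-\Lambda(3t_0)}{(1+1/\log N)^2}\right)=N^{-1+a/4+o(1)}.$$
By Lemma 7, at most $2N^{1-a/2}$ nodes are free but not fresh after play $3t_0$. A union bound shows that with high probability all of them are linked by $t_*$. □

Lemmas 7 and 8 give part (b). When all free nodes are fresh, a play links two of them with probability exactly $m^2/N^3$. So from $t_*$ until a break, $m$ can be coupled with a chain that falls by one with this probability at each play. This is the win-stay/lose-inaction process.

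The chain reaches zero after $\sum_{m=1}^{M}G_m$ plays, where $M\ge N^{a/5}$ is its starting value and the $G_m$ are independent geometric variables of mean $N^3/m^2$. For fixed $m$, $G_m/N^3$ converges in distribution to $E_m/m^2$. The terms with $m>h$ contribute at most $1/h$ to the mean of the rescaled sum. Also $t_*=o(N^3)$, and with high probability no break intervenes before $n=N^4$. Hence the time $T_0$ at which every node is linked satisfies
$$T_0/N^3\longrightarrow\sum_{m\ge1}E_m/m^2$$
in distribution.

On these events some state is fresh until $T_0$, so $T\ge T_0$. After $T_0$, any play without a break is a success. With high probability every state occurs within $\lceil N\tau\rceil$ more plays. Each linked option then has weight at least $\delta\lambda$, and every other option has weight at most $K$. Thus $T\le T_0+\lceil N\tau\rceil$, and $T$ has the same limit law as $T_0$.

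These bounds on the weights persist as long as only linked options are drawn. Any other draw has probability at most $2Ne^{K-\delta\lambda}$ per play. With high probability none occurs in $e^{\delta\lambda/2}$ plays. This proves (b).

## 5 Conclusion

With equiprobable states and a neutral start, smoothed reinforcement learners need a sensitivity of about $N^{\log_2(1/(1-\delta))}$ to learn an $N$-word language in polynomial time. Above this exponent, changing the forgetting rate has no effect on the limiting learning time. Below it, the agents keep discovering words but cannot hold many at once.

The expected motion of the weights does not reveal this threshold. The expected change in $x_{ij}$ is $(\delta/N)\sigma_{ij}(\lambda\rho_{ji}-x_{ij})$, and that in $y_{ji}$ is likewise proportional to $\delta$. In the associated differential equation, $\delta$ only sets the speed. The threshold comes from rare runs of failures.

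The theorem is asymptotic and does not conflict with Barrett and Zollman's results for three states. It leaves open the window $\lambda=N^{\theta+o(1)}$, uneven state distributions, and optimistic initial propensities. Within its scope it identifies a cost of forgetting. The discounting that lets agents abandon a poor convention also lets accidents erase a good one, and a larger language must withstand those accidents for longer.
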